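\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}

\title{The Multi-Player Border Defense Game\\ by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A straight border is defended by $N$ pursuers against $M\leq N$ slower evaders. Capture is point capture, and the pursuers commit to an assignment that the evaders know. A short proof is given of the solution of this game due to Garcia, Casbeer, Von Moll, and Pachter. The Hamilton-Jacobi-Isaacs equation is obtained from two uses of the triangle inequality, one forward and one backward in time, with no computation of a gradient and no Lagrange multipliers. The same step shows that the feedback strategies form a saddle point and force capture in finite time. The Value is shown to be continuous, and continuously differentiable off the dispersal surfaces, except on a null set where a better assignment is about to become feasible. This exception is absent from the original statement and is necessary: the Value is discontinuous at every state of that set.
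\end{abstract}

\section{Introduction} \label{sec:intro}
Many pursuit-evasion games with simple motion have a natural candidate solution, which goes back to Isaacs \cite{Isaacs}. One draws the region that the evader can reach first, and all players head for the point of that region which is best for the evader. The work lies in verifying the candidate.

Reference \cite{Garcia} carried this out for the Border Defense Differential Game (BDDG) between two teams. Its main result, Theorem 4 in the arXiv version, gives the Value and the optimal strategies for $N>M$. It also states that the Value is continuous and, off the dispersal surfaces, a $\mathcal{C}^1$ solution of the Hamilton-Jacobi-Isaacs (HJI) equation. Theorems 2 and 3 there treat $N=M$. The proof differentiates the closed-form intersection of two Apollonius circles with respect to six coordinates and checks that the resulting terms cancel.

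Other verifications treat the candidate as the value of a convex program. The authors of \cite{Yan} derive the HJI equation from the Lagrange multipliers of that program, and \cite{LeeBakolas} uses parametric optimization. In \cite{Fu} and \cite{Huang} the candidate is shown to be a viscosity solution. The Value alone can also be found with different pursuit strategies. The feedback in \cite{Dorothy} captures in finite time and is optimal up to any prescribed $\varepsilon>0$. The strategy in \cite{Zhao} is exactly optimal, but it uses the evader's current velocity. The paper \cite{Zhao} also explains by Helly's theorem why two pursuers per evader suffice, and we use that argument.

The work closest to ours in method is \cite{Ivanov}, which proves geometrically that a discrete-time version of Isaacs' strategy is optimal when the capture radii are positive. It moves the players forward and shows that the \emph{whole} new dominance region stays away from the target. This takes the triangle inequality, auxiliary Apollonius balls, tangent half-spaces, and a separation argument. The admissible time step shrinks to zero with the capture radius, so point capture is not covered.

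In this paper the pursuers' step is taken \emph{backward} in time. What must be shown is then that the earlier value is no larger than the present one. Since the value is a minimum, one test point suffices, and the present aimpoint serves. Multipliers, constraint qualifications, sensitivity theorems, and separation all drop out, and the step is the same for any number of pursuers and at nonsmooth states. A second test point gives capture in finite time, which \cite{Garcia} does not prove. The evader's forward step is classical. Freezing an optimizer while the parameters vary is the idea behind envelope theorems, and verification by directional derivatives is standard \cite{Subbotin}. To our knowledge, the backward comparison has not been used for this game before.

One assertion of \cite{Garcia} has to be corrected. The Value is a maximum over the feasible assignments, and the proof there treats their list as fixed. The list in fact depends on the state, and the Value can jump where it changes. We identify the states where it jumps and prove the regularity assertions at all others. The formula for the Value and the optimality of the strategies hold on the entire winning region.

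Section \ref{sec:game} states the game. Section \ref{sec:one} solves it for one evader and contains the main idea. Section \ref{sec:multi} proves the main theorem. Examples, extensions, and conclusions follow in Sections \ref{sec:examples}--\ref{sec:concl}.

\section{The Game} \label{sec:game}
The pursuers $P_1,\dots,P_N$ and the evaders $E_1,\dots,E_M$, with $N\geq M$, are identified with their positions in the plane. Together these positions form the state $\x$. The second coordinate of a vector $z$ is written $y(z)$ and called its height. The border is the line $y=0$, and the evaders start above it. The dynamics are
\begin{align}
 \dot{\x}=\uu=(\uu_P,\uu_E), \qquad |u_{P_i}|\leq v_{P_i}, \quad |u_{E_j}|\leq v_{E_j}, \label{eq:dyn}
\end{align}
with measurable velocities and with speed ratios $0<\alpha_{ij}=v_{E_j}/v_{P_i}<1$. The optimal strategies will use full speed, so the results also hold if only headings are chosen.

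An \emph{assignment} $\mathcal{A}_\iota=(S_1,\dots,S_M)$ consists of disjoint nonempty groups of pursuers; some pursuers may be idle. As in \cite{Garcia}, the pursuers select it at time zero and keep it, and the evaders know it. Evader $E_j$ is captured when it coincides with a member of $S_j$, and then $E_j$ and its group stop. If all evaders are captured before touching the border, the payoff is
\begin{align}
 J=\sum_{j=1}^M y\big(E_j(t_f)\big),
\end{align}
where $t_f$ is the time of the last capture. Otherwise the pursuers lose, and we set $J=-\infty$. The pursuers maximize $J$ and the evaders minimize it.

\textit{Dominance region}. Fix one evader $E$ with speed $v$, and a group $S$ with speed ratios $\alpha_i=v/v_{P_i}$. Let $\Omega(\x)$ be the set of points $z$ such that
\begin{align}
 |z-E|\leq \alpha_i|z-P_i| \qquad \text{for all } i\in S. \label{eq:dom}
\end{align}
Squaring shows that the $i$th inequality defines the Apollonius disc with center, radius, and lowest point
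\begin{align}
 c_i=\frac{E-\alpha_i^2P_i}{1-\alpha_i^2}, \qquad
 r_i=\frac{\alpha_i|E-P_i|}{1-\alpha_i^2}, \qquad
 B_i=c_i-(0,r_i). \label{eq:disc}
\end{align}
Before capture, $E$ is interior to $\Omega$ and no pursuer of the group lies in $\Omega$. At capture, $\Omega=\{E\}$. The compact set $\Omega$ has a unique lowest point $I=I(\x)$, since the midpoint of two such points would be interior to every disc. We call $I$ the \emph{aimpoint} and put
\begin{align}
 W(\x)=y\big(I(\x)\big)=\min_{z\in\Omega(\x)}y(z). \label{eq:W}
\end{align}
Thus $W\leq y(E)$, with equality at capture. Before capture, the candidate strategies are
\begin{align}
 u_E^*=v\,\frac{I-E}{|I-E|}, \qquad u_{P_i}^*=v_{P_i}\frac{I-P_i}{|I-P_i|}, \quad i\in S. \label{eq:fb}
\end{align}
A team \emph{uses} \eqref{eq:fb} along a trajectory if its velocities satisfy \eqref{eq:fb} at almost every time before capture.

\section{Single-evader differential game} \label{sec:one}
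In this section the border plays no role, and play continues until capture. Every estimate on $W$ is obtained by exhibiting one point that satisfies \eqref{eq:dom}.

\begin{theorem} \label{th:one}
Consider one evader and a group $S$ of faster pursuers. Let $\alpha=\max_{i\in S}\alpha_i$ and $K=(1+\alpha)/(1-\alpha)$.
\begin{enumerate}
\item $W$ is Lipschitz and $I$ is continuous.
\item At every state before capture at which $W$ is differentiable, all admissible $\uu_P$ and $u_E$ satisfy
\begin{align}
 \nabla W\cdot(\uu_P,u_E^*)\ \leq\ 0\ \leq\ \nabla W\cdot(\uu_P^*,u_E). \label{eq:saddle}
\end{align}
\item $W$ is nonincreasing along every trajectory on which the evader uses \eqref{eq:fb}. It is nondecreasing along every trajectory on which the pursuers use \eqref{eq:fb}.
\item If the pursuers use \eqref{eq:fb}, capture occurs no later than the time $K\,(y(E)-W)/v$, evaluated at the initial state.
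\end{enumerate}
\end{theorem}

\textit{Proof}. 1) Let $\x'$ arise from $\x$ by moving each player at most $\eta$. Slide $I$ a distance $K\eta$ toward $E'$, stopping at $E'$ if it is reached, and call the result $z$. If $z=E'$, then $z\in\Omega(\x')$. Otherwise, in passing from $(I,\x)$ to $(z,\x')$, the left side of \eqref{eq:dom} falls by at least $(K-1)\eta$ and the right side by at most $\alpha(K+1)\eta$. These amounts are equal, so again $z\in\Omega(\x')$. Hence $W(\x')\leq W(\x)+K\eta$, and by symmetry $W$ is Lipschitz. If $\x_n\to\x$, the points $I(\x_n)$ are bounded. Each of their limit points lies in $\Omega(\x)$ and has height $W(\x)$, so it is $I(\x)$.

2) Let $\varepsilon>0$ be small, hold $z=I(\x)$ fixed in \eqref{eq:dom}, and recall that $\alpha_iv_{P_i}=v$.

Take $\uu=(\uu_P,u_E^*)$ and step forward to $\x+\varepsilon\uu$. The evader moves straight toward $z$, so the left side of \eqref{eq:dom} falls by exactly $\varepsilon v$. The right side falls by at most $\varepsilon v$.

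Take $\uu=(\uu_P^*,u_E)$ and step backward to $\x-\varepsilon\uu$. Each pursuer moves straight away from $z$, so the right side of \eqref{eq:dom} rises by exactly $\varepsilon v$. The left side rises by at most $\varepsilon v$.

In both cases $z$ remains in the dominance region. Therefore, at every state before capture,
\begin{align}
 W(\x+\varepsilon\uu)&\leq W(\x) \qquad \text{for } \uu=(\uu_P,u_E^*), \label{eq:fwd}\\
 W(\x-\varepsilon\uu)&\leq W(\x) \qquad \text{for } \uu=(\uu_P^*,u_E). \label{eq:bwd}
\end{align}
Differentiating at $\varepsilon=0$ gives \eqref{eq:saddle}.

3) The functions $\x(t)$ and $w(t)=W(\x(t))$ are Lipschitz, hence absolutely continuous and differentiable almost everywhere. At a time when both are differentiable, the Lipschitz property of $W$ gives
\begin{align}
 W(\x\pm\varepsilon\dot{\x})=w(t\pm\varepsilon)+o(\varepsilon)=w\pm\varepsilon\dot w+o(\varepsilon). \label{eq:chain}
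\end{align}
So \eqref{eq:fwd} yields $\dot w\leq0$ almost everywhere in the first case, and \eqref{eq:bwd} yields $\dot w\geq0$ in the second.

4) Put $\delta=v/K$, so that $v-\alpha(v+\delta)=\delta$. Repeat the backward step with the test point $z=I-\varepsilon\big(u_E+(0,\delta)\big)$. The left side of \eqref{eq:dom} now rises by at most $\varepsilon\delta$, and the right side by at least $\varepsilon v-\alpha\varepsilon(v+\delta)=\varepsilon\delta$. Hence $W(\x-\varepsilon\uu)\leq W(\x)-\varepsilon\big(y(u_E)+\delta\big)$. By \eqref{eq:chain}, the nonnegative quantity $y(E)-W$ decreases at rate at least $\delta$ until capture. $\square$

\begin{remark}
By part 1), the feedback \eqref{eq:fb} is bounded and continuous before capture. Carath\'eodory's existence theorem \cite[Ch.~2]{CL} therefore provides a trajectory, up to capture, against every measurable control of the opponent, and also when both teams use \eqref{eq:fb}. Parts 3) and 4) hold for every trajectory, so uniqueness is not needed.
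\end{remark}

\section{Multi-agent differential game} \label{sec:multi}
Enlarging a group shrinks $\Omega$ and cannot lower $W$. On the other hand, every group contains at most two pursuers that already give the same $W$; see the Appendix. For one pursuer $I=B_i$, which is smooth before capture. We describe the aimpoint of a pair and then add up the groups.

We will twice use the fact that \emph{touching functions have equal gradients}: if $g\leq h$ near a point where both are differentiable and $g=h$, then $\nabla g=\nabla h$ there.

\subsection{Case: two pursuers, one evader}

\begin{theorem} \label{th:two}
Consider a group $S=\{1,2\}$ of faster pursuers at a state $\x$ before capture.
\begin{enumerate}
\item Either $I\in\{B_1,B_2\}$, or the two Apollonius circles cross at two points of different heights and $I$ is the lower one, $Q=(x^*,y^*)$. If $c$ and $r$ are the center and radius of any circle through both crossing points, then
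\begin{align}
 y^*=\frac{F-|n_x|\sqrt{G}}{D}, \qquad x^*=\frac{R-2n_yy^*}{2n_x}, \label{eq:Q}
\end{align}
where $n=(n_x,n_y)=c_2-c_1$ and
\begin{gather*}
 D=|n|^2, \qquad R=r_1^2-r_2^2-|c_1|^2+|c_2|^2, \qquad k=R/2-n\cdot c,\\
 F=y(c)D+n_yk, \qquad G=r^2D-k^2.
\end{gather*}
\item If $B_1\neq B_2$, then $W$ is $\mathcal{C}^1$ near $\x$.
\end{enumerate}
\end{theorem}

\textit{Proof}. 1) There are three possibilities.
\begin{itemize}
\item[(a)] $I$ is interior to one disc. Then it minimizes height locally on the other disc, so it is the lowest point of that disc.
\item[(b)] $I$ lies on both circles, and they have the same tangent there. The discs share the interior point $E$, so they are nested. Then $I$ is the lowest point of the smaller disc and, by tangency, of the larger: $I=B_1=B_2$.
\item[(c)] The circles cross transversally at $I$. The other crossing point lies in $\Omega$, so it is strictly higher, and $I=Q$.
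\end{itemize}
In case (c), subtracting the equations of the circles shows that the common chord lies on the line $n\cdot z=R/2$. Its midpoint is $c+kn/D$, its half-length is $\sqrt{G/D}$, and its direction is $(-n_y,n_x)/\sqrt{D}$. It is not horizontal, so $n_x\neq0$. This gives \eqref{eq:Q}. Since $G>0$, the choice $(c,r)=(c_1,r_1)$ shows that $Q$ is defined and smooth near $\x$.

2) Label the pursuers so that $I\neq B_2$. By continuity this remains true near $\x$. Case (b) does not occur at $\x$. In case (a), $I$ is interior to disc 2, also at nearby states, so $W=y(B_1)$ near $\x$. In case (c), the continuous function $W$ equals at each nearby state one of the two smooth functions $y(B_1)\leq y(Q)$. Where these differ, $W$ coincides locally with one of them. Where they agree, they touch and have the same gradient. Hence $W$ is $\mathcal{C}^1$. $\square$

\begin{remark}
If $v_{P_1}\neq v_{P_2}$, the circle $|z-P_1|/v_{P_1}=|z-P_2|/v_{P_2}$ passes through both crossing points. With this choice, $F$, $G$, $D$, $R$, and \eqref{eq:Q} are the expressions of \cite{Garcia}. The choice $(c_1,r_1)$ also covers equal speeds.
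\end{remark}

\subsection{Case: $N\geq M$}
Write $W_{S,j}$ for the function \eqref{eq:W} of group $S$ and evader $E_j$. To the assignment $\mathcal{A}_\iota=(S_1,\dots,S_M)$ attach the sum
\begin{align}
 y_{s_\iota}(\x)=\sum_{j=1}^M W_{S_j,j}(\x). \label{eq:ys}
\end{align}
The assignment is \emph{feasible} at $\x$ if every term is positive. Let $\mathcal{R}_P$ be the open set of states that have a feasible assignment and satisfy $P_i\neq E_j$ for all $i,j$. On $\mathcal{R}_P$ define
\begin{align}
 V(\x)=\max\{y_{s_\iota}(\x) : \mathcal{A}_\iota \text{ is feasible at } \x\}, \label{eq:V}
\end{align}
and call the maximizers \emph{optimal}. An assignment is \emph{reduced} at $\x$ if no pursuer can be deleted without emptying a group or lowering a term. Any assignment can be reduced without changing its terms, and the groups of a reduced assignment have one or two members.

A \emph{contender} at $\x$ is an assignment whose terms are nonnegative and have sum at least $V(\x)$. Two subsets of $\mathcal{R}_P$ are singled out.
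\begin{itemize}
\item The \emph{dispersal set} $\mathcal{D}$ consists of the states where two different reduced contenders tie, with $y_{s_\iota}=y_{s_{\iota'}}=V$.
\item The \emph{jump set} $\mathcal{J}$ consists of the states where some contender has $y_{s_\iota}>V$.
\end{itemize}
At a state of $\mathcal{J}$ some $W_{S,j}$ vanishes. Raising all players by $\varepsilon$ adds $\varepsilon$ to every $W_{S,j}$, so $\mathcal{J}$ has measure zero.

\begin{theorem} \label{th:main}
Consider the BDDG of Section \ref{sec:game}, with $N\geq M$, $\alpha_{ij}<1$, and $\x\in\mathcal{R}_P$.
\begin{enumerate}
\item The Value of the game is $V(\x)$. The pursuers guarantee capture in finite time and $J\geq V(\x)$ by selecting an optimal assignment and using \eqref{eq:fb} in each group. The evaders guarantee $J\leq V(\x)$ by using \eqref{eq:fb} for whichever assignment is selected. For an assignment reduced at $\x$, the aimpoint at $\x$ is $B_i$ in \eqref{eq:disc} for a single pursuer and $Q$ in \eqref{eq:Q} for a pair.
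\item $V$ is continuous at $\x$ if and only if $\x\notin\mathcal{J}$.
\item $V$ is differentiable at every state of $\mathcal{R}_P\setminus(\mathcal{D}\cup\mathcal{J})$. On this set its gradient is continuous, and it satisfies the HJI equation
\begin{align}
 \max_{\uu_P}\min_{\uu_E}\nabla V\cdot\uu=\min_{\uu_E}\max_{\uu_P}\nabla V\cdot\uu=\nabla V\cdot(\uu_P^*,\uu_E^*)=0, \label{eq:HJI}
\end{align}
where $(\uu_P^*,\uu_E^*)$ is given by \eqref{eq:fb} for the reduced optimal assignment, and idle pursuers move arbitrarily.
\end{enumerate}
\end{theorem}

\textit{Proof}. 1) The groups are disjoint, so Theorem \ref{th:one} applies to each separately. Suppose that the pursuers play as stated. Then each $E_j$ is captured in finite time, and until then
\[
 y(E_j(t))\geq W_{S_j,j}(\x(t))\geq W_{S_j,j}(\x)>0.
\]
Thus no evader touches the border, and $J\geq V(\x)$. The aimpoints stay above the border too, so no pursuer is led out of the half-plane $y\geq0$.

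Suppose instead that the evaders use \eqref{eq:fb} against an assignment $\mathcal{A}_\iota$. Then $E_j$ can only be captured at a height of at most $W_{S_j,j}(\x)$. If $\mathcal{A}_\iota$ is infeasible, the pursuers lose. If it is feasible, $J\leq y_{s_\iota}(\x)\leq V(\x)$. This proves the saddle-point property, and it also shows that the pursuers can force a win exactly when a feasible assignment exists. Finally, the aimpoint of a reduced pair is higher than both $B_i$, so it is $Q$ by Theorem \ref{th:two}.

2) An assignment that is optimal at $\x$ stays feasible nearby. A noncontender at $\x$ has a negative term or a smaller sum than that assignment, and either defect persists nearby. Hence
\begin{align}
 \text{every assignment that is optimal at a state near $\x$ is a contender at $\x$.} \label{eq:loc}
\end{align}
If $\x\notin\mathcal{J}$, all contenders have sum $V(\x)$ at $\x$, and continuity follows. If $\x\in\mathcal{J}$, raising all players by any $\varepsilon>0$ makes a contender with $y_{s_\iota}(\x)>V(\x)$ feasible. The Value becomes at least $y_{s_\iota}(\x)+M\varepsilon$, so it is discontinuous at $\x$.

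3) Let $\x\notin\mathcal{D}\cup\mathcal{J}$. There is exactly one reduced contender $\mathcal{A}_{\iota^*}$. Every contender reduces to it, and in particular it is optimal. Let $L$ index the contenders at $\x$ whose groups have at most two members. By \eqref{eq:loc}, $L$ includes the reduced optimal assignments of all nearby states.

Let $\iota\in L$. No pair $\{i,i'\}$ of $\mathcal{A}_\iota$ has $B_i=B_{i'}$, for then either member could be deleted, and there would be two reduced contenders. So the terms of $y_{s_\iota}$ are $\mathcal{C}^1$ near $\x$ by Theorem \ref{th:two}. Moreover, the groups of $\mathcal{A}_\iota$ contain those of $\mathcal{A}_{\iota^*}$. Thus $y_{s_\iota}\geq y_{s_{\iota^*}}$ everywhere, and the two functions touch at $\x$.

Near $\x$, then, $V$ always equals one of finitely many $\mathcal{C}^1$ functions that have the same value and gradient at $\x$. Hence $V$ is differentiable at $\x$, and $\nabla V(\x)=\nabla y_{s_{\iota^*}}(\x)$. The same conclusion at a nearby state $\x'\notin\mathcal{D}\cup\mathcal{J}$ gives $\nabla V(\x')=\nabla y_{s_\iota}(\x')$ for some $\iota\in L$. This tends to $\nabla V(\x)$ as $\x'\to\x$.

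Adding \eqref{eq:saddle} over the groups of $\mathcal{A}_{\iota^*}$ gives
\[
 \nabla V\cdot(\uu_P,\uu_E^*)\leq0\leq\nabla V\cdot(\uu_P^*,\uu_E)
\]
for all admissible $\uu_P$ and $\uu_E$, which implies \eqref{eq:HJI}. $\square$

\begin{remark}
A tie produced only by adding a useless pursuer does not put a state in $\mathcal{D}$. Part 3) therefore also covers the transition between capture by one pursuer and simultaneous capture by two, provided that there is no other tie.
\end{remark}

\section{Examples} \label{sec:examples}
Example 1. The bound on the capture time in Theorem \ref{th:one} is attained. Place a single pursuer at distance $d$ directly below the evader, and let the evader flee upward. The aimpoint lies between them, with $y(E)-W=\alpha d/(1+\alpha)$, so the pursuer also moves upward. Capture takes the time $d/(v_P-v)$, which equals $K(y(E)-W)/v$.

Example 2. The jump set can be nonempty. Let $P_1=P_2=(0,2)$ have speeds $2$ and $3$, and let $E_1=(0,1)$ and $E_2=(0,14)$ have speed $1$. From \eqref{eq:disc},
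\[
 W_{\{1\},1}=0,\qquad W_{\{2\},2}=11,\qquad W_{\{2\},1}=\tfrac12,\qquad W_{\{1\},2}=10.
\]
Only the assignment $(\{2\},\{1\})$ is feasible, so $V=10.5$. After all players are raised by $\varepsilon>0$, the other assignment is feasible and $V=11+2\varepsilon$. For an example with $N>M$, add $P_3=(0,100)$ with speed $2$. For each evader, the disc of $P_3$ crosses the border and contains the lowest points of the other two discs, so both values are unchanged.

\section{Extensions} \label{sec:ext}
The proof of Theorem \ref{th:one} does not use the dimension. It applies unchanged to faster pursuers guarding a hyperplane in $\mathbb{R}^d$, with balls in place of discs. The formula \eqref{eq:V} and the saddle-point property carry over with it.

If the pursuers may switch assignments, they are still free not to switch. Thus $V$ remains a guaranteed payoff for them on $\mathcal{R}_P$ for all $N\geq M$, as observed in \cite{Garcia} for $N=M=2$. We make no claim about the Value of that game.

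\section{Conclusions} \label{sec:concl}
The solution of the BDDG with faster, committed pursuers rests on one observation. The aimpoint stays in the dominance region when the evader steps toward it, and also when the pursuers step away from it. These two facts are the two halves of the HJI equation, and they give the saddle-point guarantees along every trajectory. The closed form of the aimpoint is needed only to state the strategies and to see that it is smooth.

\section{Appendix} \label{sec:app}
\subsection{Two pursuers per evader suffice}
This argument follows \cite{Zhao}. Helly's theorem \cite{Helly} states that a finite family of convex sets in the plane with empty intersection has a subfamily of at most three sets with empty intersection. Apply it to the discs of a group $S$ together with the open half-plane $\{y<W_{S,j}\}$. The discs all contain $E_j$, so the subfamily consists of the half-plane and the discs of some $S'\subseteq S$ with one or two members. Then $W_{S',j}\geq W_{S,j}$, and equality holds because $S'\subseteq S$.

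\begin{thebibliography}{99}
\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{Garcia} E. Garcia, D. W. Casbeer, A. Von Moll, and M. Pachter, ``Multiple pursuer multiple evader differential games,'' \emph{IEEE Trans. Automat. Control}, vol. 66, no. 5, pp. 2345--2350, 2021; arXiv:1911.03806.

\bibitem{Yan} R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' \emph{Automatica}, vol. 140, 110207, 2022.

\bibitem{LeeBakolas} Y. Lee and E. Bakolas, ``Solutions for multiple-defender single-attacker convex target guarding games: Verification via parametric optimization,'' \emph{IEEE Trans. Automat. Control}, 2024.

\bibitem{Fu} H. Fu and H. H.-T. Liu, ``Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation,'' \emph{Automatica}, vol. 149, 110811, 2023.

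\bibitem{Huang} W. Huang, L. Liang, N. Xu, and F. Deng, ``Value of multi-pursuer single-evader pursuit-evasion game with terminal cost of evader's position: Relaxation of convexity condition,'' arXiv:2510.27271, 2025.

\bibitem{Dorothy} M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' \emph{Automatica}, vol. 163, 111587, 2024.

\bibitem{Zhao} T. Zhao and Z. Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.

\bibitem{Ivanov} S. Ivanov and E. Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.

\bibitem{Subbotin} A. I. Subbotin, \emph{Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective}. Boston: Birkh\"auser, 1995.

\bibitem{CL} E. A. Coddington and N. Levinson, \emph{Theory of Ordinary Differential Equations}. New York: McGraw-Hill, 1955.

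\bibitem{Helly} E. Helly, ``\"Uber Mengen konvexer K\"orper mit gemeinschaftlichen Punkten,'' \emph{Jahresber. Deutsch. Math.-Verein.}, vol. 32, pp. 175--176, 1923.
\end{thebibliography}

\end{document}
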